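# Towards Exactly Understanding Which Step Sizes Make Learning from Markov Data Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

It has not been known exactly which step sizes make algorithms such as TD learning and SGD converge when their data come from a general ergodic Markov chain. We answer this question by studying how the iterates escape from the solution. We cut the trajectory into regeneration cycles and treat each cycle as one jump. These jumps can be heavy-tailed even when every update is bounded. From their tail we build an explicit jump rate $\Theta$. For every positive Harris chain and nonincreasing steps $\eta_t$, we prove that (1) the iterates are bounded if $\sum_t\Theta(\varepsilon/\eta_t)$ is finite for some $\varepsilon>0$, and (2) they converge if it is finite for all $\varepsilon>0$. On every nondegenerate chain with an atom, including countable chains, both conditions are also necessary for the standard class of Lipschitz algorithms. The same rate controls the escaping time under constant steps. In particular, the Robbins–Monro conditions suffice exactly when the jump tail is $O(x^{-2})$. Moreover, every schedule that is not $O(1/t)$ makes on-policy TD(0), with one bounded feature, almost surely unbounded on some ergodic chain.

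## 1 Introduction

Stochastic approximation [1] underlies SGD, temporal-difference (TD) learning and Q-learning. The usual rule for its step sizes is $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. This rule was designed for independent noise of finite variance. In reinforcement learning the data come from a Markov chain, which can mix slowly when episodes are long or queues build up.

The general theorems for Markov data give sufficient conditions. Borkar et al. [2] prove boundedness and convergence under geometric drift conditions. Lauand and Meyn [3] show that under such conditions square summability can be dropped. Liu et al. [4] replace the drift condition by a law of large numbers, but then need steps of order $1/t$. These results leave the basic question open:

*Given an ergodic Markov chain, exactly which step sizes keep the iterates bounded, and which make them converge?*

In this work we answer it using an idea from the study of deep learning. Zhou et al. [5] model SGD and Adam as Lévy-driven processes and split the noise into small and big jumps. Between big jumps the iterate follows the noise-free flow, so the rate of big jumps sets the escaping time. We apply this idea to Markov data, where heavy tails come from dependence. During a long excursion, many small updates can push in the same direction, and together they form a big jump. We make three contributions.

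Firstly, we identify the right jump rate $\Theta$ for an arbitrary excursion law. Counting single big jumps is not enough, because $k$ jumps of size $u/k$ may be more likely than one of size $u$. We show that optimizing over $k$ accounts for all ways to escape. This gives upper and lower bounds on the escaping time, with no regularity assumption on the tail.

Next, we prove that one series, $\sum_t\Theta(\varepsilon/\eta_t)$, decides both boundedness and convergence. Sufficiency holds for every positive Harris chain and needs no drift condition, Poisson equation or second moment. Necessity holds for each individual nondegenerate chain with an atom.

Finally, we evaluate the series for polynomial steps, power tails and Weibull tails. We also determine the schedules that work on all ergodic chains.

## 2 Related Work

The classical treatment of Markov noise uses the Poisson equation [6]. The convergence theorem for linear TD on countable chains [7] assumes summable mixing errors. Borkar and Meyn [8] derived boundedness from the mean dynamics at infinity for martingale noise, and [2, 4] extended this to Markov noise. Together with [3], these are the closest works to ours. Recent papers give mean-square bounds [9], concentration bounds [10] and exponentially small escape probabilities [11] under further assumptions on the noise.

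The Kushner–Clark condition is necessary and sufficient for convergence in certain additive-noise problems [12, 13]. It is a property of the sample path, and does not tell us which chains and schedules satisfy it. For linear recursions with polynomial steps, it can be checked through Marcinkiewicz-type strong laws [14, 15]. For such recursions and $a>1/2$, our Corollary 1(a) is close to what that approach gives. For sub-Gaussian martingale noise, $\eta_t\log t\to0$ is a known sufficient condition for tracking the mean flow [16].

Several ingredients have precedents for independent noise. The small/big jump method for exit times goes back to Imkeller and Pavlyukevich [17]. Escapes through several jumps appear in clipped SGD [18]. Truncation followed by an exponential bound is the Fuk–Nagaev method [19], and Nagaev [20] characterized the strong law through truncated exponential moments. The role of $O(1/t)$ for weighted averages of independent variables is due to Jamison, Orey and Pruitt [21]. To our knowledge, the explicit rate $\Theta$ and the two characterizations for Markov data are new.

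## 3 Jump Structure of Algorithms on Markov Data

### 3.1 Stochastic Approximation

We study the recursion
$$\theta_{t+1}=\theta_t+\eta_t f(\theta_t,X_t),\qquad \theta_0\in\mathbb R^d. \tag{1}$$
Here $(X_t)$ is a positive Harris recurrent chain on a standard Borel space, with kernel $P$ and invariant law $\pi$. Every irreducible positive recurrent countable chain is an example. A *schedule* is a deterministic sequence $1\ge\eta_0\ge\eta_1\ge\cdots$ with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

We write $\bar f(\theta)=\pi(f(\theta,\cdot))$, and $\Phi_s$ for the flow of $\dot\theta=\bar f(\theta)$. We also fix a measurable *envelope* $L\ge1$ with $\pi(L)<\infty$, which bounds the size of an update. For bounded features and rewards one takes $L\equiv1$.

### 3.2 Cycles as Jumps

We recall the splitting construction [22, Section VII.3]. There are a set $B$ with $\pi(B)>0$, an integer $l\ge1$, a number $\beta>0$ and a law $\nu$ such that $P^l(x,\cdot)\ge\beta\nu$ for $x\in B$. At a visit to $B$, toss a coin with success probability $\beta$. Draw the state $l$ steps later from $\nu$ on success, and from the residual law otherwise. Fill in the intermediate states from their conditional law, and resume.

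The draws from $\nu$ occur at almost surely finite times $N_0<N_1<\cdots$. Put $\mathcal C_0=(X_t)_{t<N_0}$ and $\mathcal C_i=(X_t)_{N_{i-1}\le t<N_i}$. The construction has three properties:

- The cycles $\mathcal C_i$, $i\ge1$, are identically distributed. Their length $\tau$ has finite mean.
- $\mathcal C_i$ is independent of $\mathcal H_i=\sigma(\mathcal C_0,\dots,\mathcal C_{i-2},N_{i-1})$.
- For $\pi$-integrable $g$, the sum of $g$ over a cycle has mean $\pi(g)\,\mathbb E\tau$.

A set $A$ with $\pi(A)>0$ is an *atom* if $P(x,\cdot)=\nu$ for all $x\in A$. Each state of an irreducible countable chain is an atom. When an atom is given, we end the cycles at the visits to $A$. They are then independent.

We define the *jump size* of cycle $i$ as
$$W_i=\sum_{N_{i-1}\le t<N_i}L(X_t).$$
Let $W$ have this law. Then $W\ge1$ and $m=\mathbb EW<\infty$. When $L\equiv1$, $W$ is the cycle length.

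## 4 Analysis for Escaping and Convergence

We first define the quantity that replaces the tail of the Lévy measure in [5].

**Definition 1.** Let $p(x)=\min\{\frac12,\ x\,\mathbb P(W\ge x)\}$ for $x>0$. The *jump rate* is
$$\Theta(u)=\frac1u\,\max_{k\in\{1,2,\dots\}}\ p(u/k)^k,\qquad u>0. \tag{2}$$

Roughly, $p(x)$ is the chance that one of $x$ cycles has size at least $x$. The $k$-th term therefore describes a displacement $u$ made of $k$ jumps. For large $u$, the choice $k=1$ gives $\mathbb P(W\ge u)$. The choice $k\asymp u$ gives the exponentially small rate familiar from bounded independent noise.

**Assumption 1.** The map $f$ is measurable, and there are $K,T_0>0$ such that, for all $\theta,\theta',x$:

1. $|f(0,x)|\le KL(x)$ and $|f(\theta,x)-f(\theta',x)|\le KL(x)|\theta-\theta'|$.
2. The flow $\Phi$ has a globally asymptotically stable equilibrium $\theta^*$.
3. $|\Phi_{T_0}(\theta)|\le|\theta|/2+K$.

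We call such an $f$ *admissible*. Item 3 follows from the Borkar–Meyn condition that the ODE with field $\lim_{c\to\infty}\bar f(c\theta)/c$ is asymptotically stable [8]. It also follows from global exponential stability. Examples include SGD on smooth strongly convex problems and on-policy linear TD(0) with bounded rewards and bounded, linearly independent features.

**Assumption 2.** The chain has an atom $A$, it starts from $X_0\sim\nu$ with $N_0=0$, and $W$ is not almost surely constant.

We use Assumption 2 only for converse results. Most of them concern the scalar recursion
$$\theta_{t+1}=\theta_t+\eta_t\big(g(X_t)-\theta_t\big),\qquad g=L-m\mathbf 1_A. \tag{3}$$
The sum of $g$ over cycle $i$ is $W_i-m$. Hence $\pi(g)=0$, and (3) is admissible with $\theta^*=0$.

**Theorem 1.** *Let $\eta_t\equiv\eta$, $N_0=0$ and $\theta_0=\theta^*$. Define the escaping time $\Gamma=\inf\{t:|\theta_t-\theta^*|>r\}$.*

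*(1) For every admissible $f$ and $r>0$, there is $c>0$ such that $\mathbb E\Gamma\ge c/\Theta(c/\eta)$ for all small $\eta$.*

*(2) Under Assumption 2 there are $r_0,C>0$ such that, for each $0<r\le r_0$, recursion (3) satisfies $\mathbb E\Gamma\le C/\Theta(Cr/\eta)$ for all small $\eta$.*

The proof is in Appendix C.1. If $\mathbb P(W\ge x)\asymp x^{-\alpha}$, both bounds have order $\eta^{-\alpha}$. Bounded updates on such a chain thus show the polynomial escaping time of Lévy-driven dynamics.

### 4.1 The Exact Step-Size Condition

Theorem 1 suggests adding up the escape rates along a schedule. We set
$$\mathcal S(\varepsilon)=\sum_{t\ge0}\Theta(\varepsilon/\eta_t).$$
For a given chain and envelope, a schedule is *stable* if $\sup_t|\theta_t|<\infty$ almost surely for every admissible $f$ and every initial condition. It is *convergent* if $\theta_t\to\theta^*$ in the same sense.

**Theorem 2.** *(1) For every positive Harris chain,*
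$$\mathcal S(\varepsilon)<\infty\text{ for some }\varepsilon>0\ \Longrightarrow\ \text{the schedule is stable},$$
$$\mathcal S(\varepsilon)<\infty\text{ for all }\varepsilon>0\ \Longrightarrow\ \text{the schedule is convergent}.$$

*(2) Under Assumption 2, both implications are equivalences. If $\mathcal S(\varepsilon)=\infty$ for some $\varepsilon$, then (3) almost surely fails to converge to $\theta^*$. If $\mathcal S(\varepsilon)=\infty$ for all $\varepsilon$, then some admissible recursion with $d\le2$ is almost surely unbounded.*

The proof is in Appendix C.2. The theorem characterizes the whole admissible class. A particular algorithm may tolerate larger steps, for example if its noise vanishes at $\theta^*$.

### 4.2 Analysis of the Robbins–Monro Conditions

The series is easy to evaluate in standard cases.

**Corollary 1.** *Suppose Assumption 2 holds.*

*(a) If $\eta_t\asymp t^{-a}$ with $0<a\le1$, then stability and convergence are both equivalent to $\mathbb EW^{1/a}<\infty$.*

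*(b) If $\mathbb P(W\ge x)\asymp x^{-\alpha}$ with $\alpha>1$, then both are equivalent to $\sum_t\eta_t^\alpha<\infty$.*

*(c) All square-summable schedules are convergent if and only if $\mathbb P(W\ge x)=O(x^{-2})$.*

*(d) Suppose $-\log\mathbb P(W\ge x)\asymp x^b$ with $0<b<1$, or suppose $W$ has an exponential moment and put $b=1$. A schedule is stable if and only if $\eta_t^b\log t=O(1)$. It is convergent if and only if $\eta_t^b\log t\to0$.*

*The sufficiency statements do not need Assumption 2.*

The exponent 2 in the Robbins–Monro rule is therefore exact for jumps of tail index 2. It is too weak for smaller indices and too restrictive for larger ones. If nothing is known about the chain, only one order of decay is safe.

**Theorem 3.** *A schedule with $\sup_t t\eta_t<\infty$ is convergent for every positive Harris chain and every envelope.*

*For any other schedule and any discount $\gamma\in[0,1)$, there are an irreducible, aperiodic, positive recurrent countable chain $(Y_t)$ and a feature $\phi$ with values in $(0,1]$ for which on-policy TD(0) with unit rewards,*
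$$\theta_{t+1}=\theta_t+\eta_t\phi(Y_t)\big(1+\gamma\phi(Y_{t+1})\theta_t-\phi(Y_t)\theta_t\big),$$
*is almost surely unbounded.*

Appendix C.3 proves both results. For example, TD(0) can be unbounded with $\eta_t=(t+1)^{-0.99}$. So the mixing assumption in [7] cannot be replaced by ergodicity alone.

## 5 Examples

We illustrate the criterion on three chains.

**Episodic tasks.** Suppose episodes restart independently and $L\equiv1$. Then $W$ is the episode length, which we take to be nonconstant. Steps of order $t^{-2/3}$ are convergent exactly when the episode length has a finite moment of order $3/2$.

**The M/M/1 queue.** Let $X_{t+1}=\max\{X_t\pm1,0\}$, with upward probability $q\in(0,1/2)$, and let $L(x)=1+x$. The return time to $0$ has an exponential moment, and $W\le2\tau^2$. Also, $n$ consecutive upward moves have probability $q^n$ and force $W\ge n^2/2$. So Corollary 1(d) applies with $b=1/2$. Convergence is equivalent to $\eta_t\log^2t\to0$. Steps of order $1/\log^2t$ are stable but not convergent.

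**Several jumps are needed.** Let $x_1=2$ and $x_{j+1}=x_j^{3j}$. Take $L\equiv1$ and episodes with $\mathbb P(W=x_j)=x_j^{-2}$, the remaining mass being at $1$. For $j=1,2,\dots$, use the step $1/(jx_j)$ for $x_{j+1}$ iterations.

Then $\eta_t\log t\to0$. Since $\mathbb P(W>x_j)\le2x_{j+1}^{-2}$, we also have $\sum_t\mathbb P(\eta_tW\ge\varepsilon)<\infty$ for all $\varepsilon$. The schedule thus passes both the light-tail test and the single-jump test. However, $k=j$ in (2) gives $x_{j+1}\Theta(jx_j)\ge x_j^{2j-1}/j\ge1$. Hence $\mathcal S(1)=\infty$, and convergence fails.

## 6 Conclusion

Treating regeneration cycles as jumps gives one explicit rate that governs escape, boundedness and convergence on Markov data. The resulting step-size conditions are sufficient for all positive Harris chains and necessary for all nondegenerate chains with an atom. We have not proved necessity without an atom. We also do not treat nonmonotone schedules or kernels that depend on $\theta$.

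## Broader Impacts

This work is theoretical. It may help in choosing learning rates for queueing and long-episode tasks, where a standard schedule can fail even though all observations are bounded.

## References

[1] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.

[2] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.*, 2025.

[3] C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

[4] S. Liu, S. Chen and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 2025.

[5] P. Zhou, J. Feng, C. Ma, C. Xiong, S. Hoi and W. E. Towards theoretically understanding why SGD generalizes better than Adam in deep learning. *NeurIPS*, 2020.

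[6] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[7] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[8] V. Borkar and S. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 2000.

[9] S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704.

[10] S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.

[11] G. Yin and V. Krishnamurthy. Finite sample and large deviations analysis of stochastic gradient algorithm with correlated noise. arXiv:2410.08449.

[12] H. Kushner and D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

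[13] I.-J. Wang, E. Chong and S. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.*, 1996.

[14] M. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. Control Optim.*, 2015.

[15] E. Rio. A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.*, 1995.

[16] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[17] P. Imkeller and I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.*, 2006.

[18] X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.

[19] D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.

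[20] S. Nagaev. On necessary and sufficient conditions for the strong law of large numbers. *Theory Probab. Appl.*, 1972.

[21] B. Jamison, S. Orey and W. Pruitt. Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1965.

[22] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## A Structure of the Appendix

Appendix B sets up notation and states five lemmas. Appendix C derives the main results from them. Appendix D proves the lemmas.

## B Notations and Auxiliary Lemmas

### B.1 Notations

Unless stated otherwise, the constants $c,C>0$ depend only on $f$, $L$ and the chain with its regeneration scheme. They may change between lines. Lemmas 3 and 4 also allow constant steps $\eta\le1$.

**Tails.** Write $\Psi(u)=u\Theta(u)$. Since $\mathbb EW<\infty$, we can fix $M_0\ge2$ such that $x\,\mathbb P(W\ge x)\le\frac12$ for all $x\ge M_0/2$. For $M\ge M_0$, put
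$$\delta_M=\frac1M+e\,\mathbb E[W;W\ge M]+4\sup_{x\ge M/2}p(x)^{1/4}.$$
Then $\delta_M\to0$ as $M\to\infty$.

**Segments.** Let $s_t=\sum_{l<t}\eta_l$. Define deterministic times $t_0=0$ and $t_{j+1}=\min\{t:s_t\ge s_{t_j}+1\}$. The steps in $[t_j,t_{j+1})$ sum to a number in $[1,1+\eta_{t_j}]$.

Let $a_j$ be the first regeneration time that is at least $t_j$. *Segment $j$* is $[a_j,a_{j+1})$. It consists of the cycles that start in $[t_j,t_{j+1})$, and it may be empty. Its duration is $\ell_j=s_{a_{j+1}}-s_{a_j}$.

Cycle $i$ has weight $\omega_i=\eta_{N_{i-1}}$, which is $\mathcal H_i$-measurable. Different cycles start at different times, so the weights in a segment sum to at most 2.

**Noise.** On segment $j$, define the noise-free path and the normalized noise by
$$\hat\theta_t=\Phi_{s_t-s_{a_j}}(\theta_{a_j}),\qquad \xi_t(x)=\frac{f(\hat\theta_t,x)-\bar f(\hat\theta_t)}{1+|\theta_{a_j}|}.$$
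With $i$ ranging over the cycles of the segment, put
$$\Delta_j=\max_i\omega_iW_i+\Big|\sum_i\omega_i(W_i-m)\Big|+\max_{a_j\le b\le a_{j+1}}\Big|\sum_{t=a_j}^{b-1}\eta_t\xi_t(X_t)\Big|.$$
For an empty segment, $\Delta_j=0$. If $N_0\le t_j<a_j$, the cycle containing $t_j$ belongs to some segment $l<j$, and
$$0\le s_{a_j}-s_{t_j}\le\Delta_l. \tag{4}$$
This index $l$ tends to infinity with $j$.

Finally, since $1/\eta_t$ is nondecreasing, summation by parts gives, for any real sequence $(y_t)$,
$$\Big|\sum_{t=a}^{b-1}\frac{y_{t+1}-y_t}{\eta_t}\Big|\le\frac{2}{\eta_{b-1}}\max_{a\le t\le b}|y_t|. \tag{5}$$

### B.2 Auxiliary Lemmas

**Lemma 1 (jump rate).**

*(i) $\Theta(u)\le4\Theta(u')$ for $0<u'\le u$.*

*(ii) $\Theta(u)\le\sum_{k\ge1}2^{1-k}\,\mathbb P(kW\ge u)$.*

*(iii) $\Theta(u)\ge e^{-5u}$ for $u\ge1$, and $\Theta(u)\ge\mathbb P(W\ge u)$ for $u\ge M_0$.*

*(iv) $\sum_{j\ge0}2^{j\alpha}\Theta(2^j)\le C_\alpha\mathbb EW^\alpha$ for $\alpha\ge1$. Also $\Psi(u)\to0$ as $u\to\infty$.*

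**Lemma 2 (medium jumps).** *For $M\ge M_0$ and $v,h>0$,*
$$\mathbb E\big[We^{hW/(4v)};\,M\le W<v\big]\le\delta_M+me^{5h/4}\Psi(v).$$

**Lemma 3 (following the flow).** *Let $f$ be admissible. Then $1+|\Phi_s(\theta)|\le C(1+|\theta|)$ for all $s\ge0$, and*
$$\max_{a_j\le t\le a_{j+1}}|\theta_t-\hat\theta_t|\le C(1+|\theta_{a_j}|)\,\Delta_je^{C\Delta_j}. \tag{6}$$
*Moreover, there is a function $V(\theta)\asymp1+|\theta|$ such that*
$$V(\theta_{a_{j+1}})\le e^{-c\ell_j+C\Delta_j}\,V(\theta_{a_j})+C. \tag{7}$$

**Lemma 4 (noise bound).** *Let $f$ be admissible. There is $C_1$ such that, for all $\varepsilon>0$, $M\ge M_0$, $n\ge1$ and all $j$ with $\eta_{t_j}\le\min\{\varepsilon/M,M^{-3}\}$,*
$$\mathbb P\Big(\sum_{l=j}^{j+n-1}\Delta_l>C_1\big(\varepsilon+M\sqrt{\varepsilon n}+n\delta_M\big)\Big)\le C_12^n\sum_{t_j\le t<t_{j+n}}\Theta(\varepsilon/\eta_t).$$

**Lemma 5 (runs).** *Under Assumption 2 there is $c_0>0$ with the following properties. Call $[a,b)$ a $v$-run if it consists of at most $v$ consecutive cycles and*
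$$D:=\sum_{t=a}^{b-1}g(X_t)\ge c_0v.$$

*(i) For $v\ge2$, a given group of $\lfloor v\rfloor$ consecutive cycles contains a $v$-run with probability at least $c_0\Psi(v)$.*

*(ii) Every run has $b-a\le\kappa D$, where $\kappa=1+m/c_0$.*

*(iii) If $\mathcal S(\varepsilon)=\infty$, then almost surely there are runs with arbitrarily large $a$ and $D\ge c_0\varepsilon/\eta_{b-1}$.*

For recursion (3), we have $g(X_t)=\theta_t+(\theta_{t+1}-\theta_t)/\eta_t$. By (5) and Lemma 5(ii), every run therefore satisfies
$$D\le\Big(\frac2{\eta_{b-1}}+\kappa D\Big)\max_{a\le t\le b}|\theta_t|. \tag{8}$$

## C Proofs of Results in Section 4

### C.1 Proof of Theorem 1

**Step 1. Small noise prevents escape.** We claim that there is $\delta\in(0,1]$, independent of $\eta$, such that $\max_{l<j}\Delta_l\le\delta$ implies $\Gamma>a_j$.

All balls below are centered at $\theta^*$. Choose $r_1\le r/2$ so that the flow from the ball of radius $r_1$ stays in the ball of radius $r/2$. Choose $n$ so that this flow lies in the ball of radius $r_1/2$ at all times $s\ge n-1$.

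By (4), any $n$ consecutive segments among the first $j$ have total duration in $[n-1,2n+1]$. Suppose they start in the ball of radius $r_1$. Then (6) and Lipschitz continuity of the flow keep the iterate within $C_{n,r}\delta$ of the flow from that starting point. Take $C_{n,r}\delta\le r_1/2$. The iterate then stays in the ball of radius $r$ and ends in the ball of radius $r_1$. The same distance bound holds for a final group of fewer than $n$ segments. Induction proves the claim.

**Step 2. Lower bound.** Choose $M$, and then $\varepsilon$, so that $C_1(\varepsilon+M\sqrt\varepsilon+\delta_M)\le\delta$. For small $\eta$, Lemma 4 with $n=1$ and a union bound give
$$\mathbb P(\Gamma\le t_j)\le2C_1t_j\Theta(\varepsilon/\eta),\qquad t_j=j\lceil1/\eta\rceil.$$
Take the largest $j$ for which the right side is at most $1/2$. Since $\Psi(u)\to0$, this $j$ is at least 1 for small $\eta$. The right side is then at least $1/4$. Hence
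$$\mathbb E\Gamma\ge t_j/2\ge1/\big(16C_1\Theta(\varepsilon/\eta)\big).$$
Lemma 1(i) gives the stated form.

**Step 3. Upper bound.** Let $r_0=1/(2\kappa)$ and $v=5r/(c_0\eta)$. If a $v$-run $[a,b)$ had $b<\Gamma$, then (8) would give $D\le4r/\eta<c_0v$, which is impossible.

Split the cycles into successive groups of $\lfloor v\rfloor$. Escape occurs by the end of the first group that contains a $v$-run. The groups are independent, so Lemma 5(i) and Wald's identity give
$$\mathbb E\Gamma\le\frac{v\,\mathbb E\tau}{c_0\Psi(v)}=\frac{\mathbb E\tau}{c_0\Theta(v)}.$$
Lemma 1(i) again gives the stated form. ∎

### C.2 Proof of Theorem 2

**Step 1. Boundedness.** Suppose $\mathcal S(\varepsilon)<\infty$, and fix $M$ and $n$. The bounds of Lemma 4 are summable in $j$, because each $t$ occurs in at most $n$ of them. By Borel–Cantelli, almost surely for all large $j$,
$$\sum_{l=j}^{j+n-1}\Delta_l\le E:=C_1\big(\varepsilon+M\sqrt{\varepsilon n}+n\delta_M\big). \tag{9}$$
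With (4), this gives $\sum_{l=j}^{j+n-1}\ell_l\ge n-E$ for all large $j$. Iterating (7) yields
$$V(\theta_{a_{j+n}})\le e^{-cn+(c+C)E}\,V(\theta_{a_j})+Cne^{CE}.$$
Choose $M$ large, and then $n$ large, so that the first factor is at most $1/2$. This is possible because $E/n\to C_1\delta_M$ as $n\to\infty$. So $(\theta_{a_j})$ is bounded, and Lemma 3 bounds the iterates inside the segments.

**Step 2. Convergence.** Suppose $\mathcal S(\varepsilon)<\infty$ for all $\varepsilon$. In (9), take $n=1$, let $\varepsilon\to0$, and then let $M\to\infty$, both along sequences. This shows that $\Delta_j\to0$ almost surely. By (4), $\ell_j\to1$. Step 1 and (6) now give
$$\theta_{a_{j+1}}-\Phi_1(\theta_{a_j})\to0.$$
The set $\Omega$ of limit points of $(\theta_{a_j})$ is therefore compact and satisfies $\Phi_1(\Omega)=\Omega$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so $\Omega=\{\theta^*\}$. Another use of (6) gives $\theta_t\to\theta^*$. This proves part (1).

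**Step 3. Failure of convergence.** Suppose Assumption 2 holds and $\mathcal S(\varepsilon)=\infty$. Apply (8) to the runs of Lemma 5(iii). Almost surely, recursion (3) satisfies
$$\limsup_t|\theta_t|\ge\Big(\frac2{c_0\varepsilon}+\kappa\Big)^{-1}>0.$$

**Step 4. Failure of boundedness.** Suppose $\mathcal S(\varepsilon)=\infty$ for all $\varepsilon$. Permuting finitely many cycles does not change $Q=\limsup_t\eta_tL(X_t)$. By the Hewitt–Savage law, $Q$ is almost surely constant. If $Q=\infty$, then (3) is unbounded, because $\eta_tg(X_t)=\theta_{t+1}-(1-\eta_t)\theta_t$.

Now let $Q<\infty$ and put $K_1=4\kappa+1$. Choose $K_2$ so that $\log(1+K_2z)\ge K_1z$ on $[0,Q+1]$. Then choose $M$ so that $K_2\,\pi(L\mathbf 1_{L>M})\le1/2$. Let $m_M\le m$ be the mean cycle sum of $L\mathbf 1_{L\le M}$, and define
$$G_1=K_1\big(L\mathbf 1_{L\le M}-m_M\mathbf 1_A\big),\qquad G_2=K_2L\mathbf 1_{L>M},$$
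$$f_i(\theta,x)=G_i(x)\sqrt{1+\theta_i^2}-\theta_i,\qquad i=1,2.$$
We have $\pi(G_1)=0$ and $0\le\pi(G_2)\le1/2$. Each coordinate of $\bar f$ thus has derivative at most $-1/2$ in its own variable, and $f$ is admissible.

Write $\theta_{t,i}=\sinh y_{t,i}$. The update becomes
$$\sinh y_{t+1,i}=\sinh y_{t,i}+\eta_t\big(G_i(X_t)-\tanh y_{t,i}\big)\cosh y_{t,i}.$$
The addition formula gives $\sinh(y+w)\le\sinh y+(e^w-1)\cosh y$ for all real $y,w$. Hence, for large $t$,
$$y_{t+1,i}-y_{t,i}\ge\log\big(1+\eta_t(G_i(X_t)-1)\big).$$
For $i=1$, the right side is eventually at least $\eta_t(G_1(X_t)-2)$, since $G_1$ is bounded. For $i=2$, we use $1+\eta(G_2-1)\ge(1+\eta G_2)(1-\eta)$ and $\eta_tL(X_t)\le Q+1$. The right side is then eventually at least $\eta_t\big(K_1L(X_t)\mathbf 1_{L(X_t)>M}-2\big)$.

So $y_t=y_{t,1}+y_{t,2}$ eventually satisfies
$$y_{t+1}-y_t\ge\eta_t\big(K_1g(X_t)-4\big).$$
On a late run from Lemma 5(iii), inequality (5) and Lemma 5(ii) give
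$$\frac{2\sup_t|y_t|}{\eta_{b-1}}\ge K_1D-4\kappa D=D\ge\frac{c_0\varepsilon}{\eta_{b-1}}.$$
This holds almost surely for every positive integer $\varepsilon$. Hence $\sup_t|y_t|=\infty$. ∎

### C.3 Proofs of Corollary 1 and Theorem 3

**Step 1. Polynomial steps.** Suppose $\eta_t=O(t^{-1/\alpha})$ and $\mathbb EW^\alpha<\infty$, with $\alpha\ge1$. Only $O(2^{j\alpha})$ times $t$ have $\varepsilon/\eta_t<2^{j+1}$. So Lemma 1(i) and (iv) give $\mathcal S(\varepsilon)<\infty$ for every $\varepsilon$. The case $\alpha=1$ is the first claim of Theorem 3.

If $\eta_t\asymp t^{-1/\alpha}$ and $\mathbb EW^\alpha=\infty$, then $\sum_t\mathbb P(W\ge\varepsilon/\eta_t)=\infty$ for every $\varepsilon$. Lemma 1(iii) and Theorem 2 complete (a).

**Step 2. Power tails.** By Lemma 1(ii), a tail bound $O(x^{-\alpha})$ implies $\Theta(u)=O(u^{-\alpha})$. Together with Lemma 1(iii), this proves (b) and sufficiency in (c).

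For necessity in (c), choose $x_j\uparrow\infty$ with $x_j^2\,\mathbb P(W\ge x_j)\ge2^j$. Use the step $1/x_j$ for $\lceil1/\mathbb P(W\ge x_j)\rceil$ iterations. Then $\sum_t\eta_t^2\le\sum_j2^{1-j}$. Also $\sum_t\eta_t=\infty$, because $x\,\mathbb P(W\ge x)\to0$. Each large $j$ contributes at least 1 to $\mathcal S(1)$, so the schedule is not convergent.

**Step 3. Weibull tails.** Under the hypothesis of (d), $p(x)\le e^{-cx^b}$ for all $x>0$. Hence $p(u/k)^k\le e^{-cu^b}$ for all $k$. With Lemma 1(iii), we get $e^{-Cu^b}\le\Theta(u)\le e^{-cu^b}$ for large $u$.

Thus $\limsup_t\eta_t^b\log t<c\varepsilon^b$ implies $\mathcal S(\varepsilon)<\infty$. Conversely, if $\mathcal S(\varepsilon)<\infty$, the nonincreasing summable sequence $e^{-C(\varepsilon/\eta_t)^b}$ is $o(1/t)$. This gives $\limsup_t\eta_t^b\log t\le C\varepsilon^b$ and proves (d).

**Step 4. The TD(0) example.** Suppose $\sup_tt\eta_t=\infty$. Choose increasing times $T_j$, $j\ge1$, with $T_j\eta_{T_j}\ge8^j$. Put
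$$n_j=\lceil j^3/\eta_{T_j}\rceil,\qquad q_j=2^{-j-1}/n_j.$$
From a state $o$, the chain enters path $j$ with probability $q_j$, and otherwise stays at $o$. Path $j$ has $n_j$ states, is traversed deterministically, and leads back to $o$. The chain is irreducible and aperiodic, and the mean return time to $o$ is $3/2$. Set $\phi(o)=1$, and $\phi=1/j$ on path $j$.

By the strong law, the first $\lfloor T_j/2\rfloor$ cycles end before $T_j$ for all large $j$. Since $q_jT_j\ge4^{j-1}/j^3$, the probability that none of them uses path $j$ is summable in $j$. So almost surely, for all large $j$, path $j$ is traversed with steps at least $\eta_{T_j}$.

Each of its $n_j-1$ internal transitions multiplies $\theta-j/(1-\gamma)$ by $1-\eta_t(1-\gamma)/j^2\in[0,1]$. The product of these factors is at most $e^{-(1-\gamma)(j-1)}$, which is at most $1/2$ for large $j$. The iterates $\theta'$ before and $\theta''$ after these transitions therefore satisfy
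$$|\theta''|+\frac{|\theta'|}2\ge\frac{j}{2(1-\gamma)}.$$
Hence the iterates are unbounded. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

The maximum in (2) is attained, since its $k$-th term is at most $2^{-k}$ and some term is positive.

(i) Let $k$ be optimal for $u$. Put $x=u/k$, $y=u'/x$ and $k'=\lceil y\rceil\le k$. For $x'\le x$ we have $p(x')\ge(x'/x)\,p(x)$. Taking $x'=u'/k'$ gives
$$\Psi(u')\ge(y/k')^{k'}p(x)^{k'}\ge(y/k')^{k'}\Psi(u).$$
If $k'=1$, the factor is $y\ge u'/u$. If $k'\ge2$, it is at least $(1-1/k')^{k'}\ge1/4$. In both cases $\Psi(u')\ge\frac{u'}{4u}\Psi(u)$.

(ii) Use $p(u/k)^k\le2^{1-k}p(u/k)\le2^{1-k}u\,\mathbb P(kW\ge u)$.

(iii) For $u\ge1$, take $k=\lceil2u\rceil\le3u$. Then $p(u/k)=u/k\ge1/3$, so $\Theta(u)\ge3^{-3u}/u\ge e^{-5u}$. For the second bound, take $k=1$.

(iv) Combine (ii) with $\sum_{j\ge0}2^{j\alpha}\mathbf 1\{2^j\le y\}\le2y^\alpha$. For $\alpha=1$ this gives $\Psi(2^j)\to0$, and (i) extends the limit to all $u$. ∎

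### D.2 Proof of Lemma 2

The left side is at most $me^{h/4}$. This proves the claim when $\Psi(v)>e^{-h}$.

Now let $\Psi(v)\le e^{-h}$. For $j\ge1$, put $x_j=v2^{-j}$ and $z_j=h2^{-j-1}$. Taking $k=2^j$ in (2) gives $p(x_j)\le e^{-2z_j}$. On the range $x_j\le W<2x_j$, we have $hW/(4v)\le z_j$.

The ranges with $z_j\le1$ contribute at most $e\,\mathbb E[W;W\ge M]$ in total. A range with $z_j>1$ that meets $[M,\infty)$ has $x_j\ge M/2$. It contributes at most
$$2x_j\,\mathbb P(W\ge x_j)\,e^{z_j}=2p(x_j)e^{z_j}\le2p(x_j)^{1/4}e^{-z_j/2}.$$
The $z_j$ form a geometric sequence with ratio $1/2$, so $\sum_{z_j>1}e^{-z_j/2}<2$. The total is at most $\delta_M$. ∎

### D.3 Proof of Lemma 3

**Step 1. The flow.** The field $\bar f$ is Lipschitz. Hence
$$V(\theta)=\int_0^{T_0}\big(1+|\Phi_s(\theta)|\big)\,ds$$
is Lipschitz and comparable to $1+|\theta|$. By item 3 of Assumption 1,
$$\frac d{ds}V(\Phi_s(\theta))=|\Phi_{s+T_0}(\theta)|-|\Phi_s(\theta)|\le C-cV(\Phi_s(\theta)).$$
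So $V(\Phi_s(\theta))\le e^{-cs}V(\theta)+C$, which also gives the first claim.

**Step 2. The iterates.** Consider a nonempty segment $j$ and write $\rho=1+|\theta_{a_j}|$. By the definition of $\Delta_j$,
$$\ell_j\le\sum_t\eta_tL(X_t)\le\sum_i\omega_iW_i\le2m+\Delta_j,\qquad\sum_t\eta_t^2\le\eta_{a_j}\ell_j\le\Delta_j\ell_j.$$
Step 1 gives $|\hat\theta_{t+1}-\hat\theta_t-\eta_t\bar f(\hat\theta_t)|\le C\rho\eta_t^2$. Subtracting from (1) and summing, we find for $a_j\le b\le a_{j+1}$ that
$$|\theta_b-\hat\theta_b|\le\rho\Delta_j(1+C\ell_j)+K\sum_{t=a_j}^{b-1}\eta_tL(X_t)\,|\theta_t-\hat\theta_t|.$$
The discrete Grönwall inequality gives (6). Since $V$ is Lipschitz and $\ell_j\le2m+\Delta_j$,
$$V(\theta_{a_{j+1}})\le e^{-c\ell_j}V(\theta_{a_j})\big(1+C\Delta_je^{C\Delta_j}\big)+C.$$
The inequality $1+ze^z\le e^{2z}$ for $z\ge0$ gives (7). ∎

### D.4 Proof of Lemma 4

Let $\sigma=\sum_{t_j\le t<t_{j+n}}\Theta(\varepsilon/\eta_t)>0$. We may assume $\sigma<1$. Cycle $i$ is independent of $\mathcal H_i$ and measurable with respect to $\mathcal H_{i+2}$. We can therefore apply martingale arguments separately to the odd and the even cycles.

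**Step 1. Decomposition.** On each segment, Assumption 1 and the first claim of Lemma 3 give
$$\pi(\xi_t)=0,\qquad|\xi_t|\le CL,\qquad|\xi_t-\xi_{t'}|\le CL\,|s_t-s_{t'}|.$$
Call cycle $i$ *short* if $W_i<M$. For a cycle that is not the first of its segment, define
$$H_i=\Big(\sum_{N_{i-1}\le t<N_i}\xi_{N_{i-1}}(X_t),\ \ W_i-m\Big)\in\mathbb R^{d+1}.$$
The event that cycle $i$ is a non-first cycle of a given segment belongs to $\mathcal H_i$. On this event the segment begins no later than $N_{i-2}$, so the function $\xi_{N_{i-1}}$ is $\mathcal H_i$-measurable. Hence $\mathbb E[H_i\mid\mathcal H_i]=0$. Also $|H_i|\le CW_i$. Put
$$U_i=H_i\mathbf 1_{W_i<M}-\mathbb E[H_i\mathbf 1_{W_i<M}\mid\mathcal H_i].$$
Then $|U_i|\le CM$, and the subtracted mean has norm at most $C\,\mathbb E[W;W\ge M]\le C\delta_M$.

On a short cycle, replacing $\eta_t\xi_t$ by $\omega_i\xi_{N_{i-1}}$ changes the noise sum by at most $CM(\omega_i-\omega_{i+1})+CM^2\omega_i^2$. Over segment $l$ these errors total at most $CM^2\eta_{t_l}\le C\delta_M$.

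Any cycle, complete or partial, contributes at most $C\omega_iW_i$ to the sums in $\Delta_l$. We use this bound for the cycles that are not short, for the first cycle, and for a final partial cycle. For a short cycle it is at most $CM\eta_{t_l}\le C\delta_M$. We obtain
$$\Delta_l\le C\Big(\sum_i\omega_iW_i\mathbf 1_{W_i\ge M}+Z_l^{\rm odd}+Z_l^{\rm even}+\delta_M\Big). \tag{10}$$
Here $i$ ranges over segment $l$. The term $Z_l^{\rm odd}$ is the largest norm of a partial sum of $\omega_iU_i$ over its odd non-first cycles, and $Z_l^{\rm even}$ is defined likewise.

In Steps 2–4, fix a parity and consider the cycles of that parity that start in $[t_j,t_{j+n})$. Put $v_i=\varepsilon/\omega_i\ge M$. Their start times are distinct, so
$$\sum_i\omega_i\le2n,\qquad\sum_i\Theta(v_i)\le\sigma.$$

**Step 2. Big jumps.** By Lemma 1(iii), $\mathbb P(W_i\ge v_i\mid\mathcal H_i)\le\Theta(v_i)$. So the probability that some $W_i\ge v_i$ is at most $\sigma$.

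**Step 3. Medium jumps.** Define $h>0$ by $e^{-2h}=\sigma$, and let $\lambda=h/(4\varepsilon)$. Put $J_i=\omega_iW_i\mathbf 1\{M\le W_i<v_i\}$. Lemma 2 and $e^z-1\le ze^z$ give
$$\mathbb E[e^{\lambda J_i}\mid\mathcal H_i]\le\exp\Big(\lambda\omega_i\delta_M+\frac{mh}4e^{5h/4}\Theta(v_i)\Big).$$
The second terms in these exponents sum to at most $\frac{mh}4e^{-3h/4}\le m$. The associated exponential supermartingale therefore gives $\mathbb E\exp(\lambda\sum_iJ_i)\le\exp(2n\lambda\delta_M+m)$. By Markov's inequality,
$$\mathbb P\Big(\sum_iJ_i>8\varepsilon+2n\delta_M\Big)\le e^{m-2h}=e^m\sigma.$$

**Step 4. Small jumps.** In any segment $l\ge j$, the martingale increments $\omega_iU_i$ have predictable bounds $CM\omega_i$, and $\sum_i\omega_i^2\le2\eta_{t_j}$. Apply the maximal Azuma inequality to each coordinate. For a constant $C_2$, it shows that $\exp\big(Z_l^2/(C_2M^2\eta_{t_j})\big)$ has conditional mean at most 2, given the past of this martingale. Conditioning successively on the $n$ segments gives
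$$\mathbb P\Big(\sum_{l=j}^{j+n-1}Z_l^2>5C_2M^2\varepsilon\Big)\le2^ne^{-5\varepsilon/\eta_{t_j}}\le2^n\sigma.$$
The last inequality is Lemma 1(iii). Outside this event, Cauchy–Schwarz gives $\sum_lZ_l\le M\sqrt{5C_2\varepsilon n}$.

Summing (10) over $l$, and applying Steps 2–4 to both parities, proves the lemma. ∎

### D.5 Proof of Lemma 5

**Step 1. One jump.** By $\mathbb EW<\infty$ and the weak law of large numbers, there is $x_0\ge4m$ such that, for all $x\ge x_0$,
$$x\,\mathbb P(W\ge x)\le\frac14,\qquad\mathbb P\Big(\sum_{i=1}^{\lfloor x\rfloor-1}(W_i-m)\ge-\frac x4\Big)\ge\frac34.$$
Among $\lfloor x\rfloor$ cycles, consider the event that a specified one has $W_i\ge x$, while the others are smaller than $x$ and have centered sum at least $-x/4$. Its probability is at least $\mathbb P(W\ge x)/2$. These events are disjoint for different specified cycles. Hence
$$\mathbb P\Big(\sum_{i=1}^{\lfloor x\rfloor}(W_i-m)\ge\frac x2\Big)\ge\frac{p(x)}4. \tag{11}$$

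**Step 2. Parts (i) and (ii).** Write $\Psi(v)=p(x)^k$ with $x=v/k$.

If $x\ge x_0$, require the event in (11) in each of $k'=\lceil k/2\rceil$ successive groups. This uses at most $v$ cycles and gives $D\ge v/4$. Since $p(x)\le1/4$ and $2k'-1\le k$, the probability is at least
$$\big(p(x)/4\big)^{k'}\ge p(x)^{2k'-1}/4\ge\Psi(v)/4.$$

If $x<x_0$, then $\Psi(v)\le2^{-v/x_0}$. Since $W$ is not constant, there are $w>0$ and $q\in(0,1)$ with $\mathbb P(W\ge m+w)\ge q$. Choose $c_1\in(0,1/2]$ with $q^{c_1}\ge2^{-1/x_0}$. Require $W_i\ge m+w$ for $\lceil c_1v\rceil\le v$ successive cycles. This gives $D\ge wc_1v$ with probability at least $q\Psi(v)$.

So (i) holds with $c_0=\min\{1/4,q,wc_1\}$. For (ii), the length of a $v$-run is at most $\sum_iW_i\le D+mv\le\kappa D$.

**Step 3. Part (iii).** Fix an integer $R>\mathbb E\tau$ and put $v_j=\varepsilon/\eta_{R2^{j+1}}$, so that $v_j\to\infty$. By Lemma 1(i), $\Theta(\varepsilon/\eta_t)\le4\Theta(v_j)$ for $R2^{j+1}\le t<R2^{j+2}$. So $\mathcal S(\varepsilon)=\infty$ implies
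$$\sum_j2^j\Theta(v_j)=\infty.$$
By Lemma 1(i) and (iv), the indices with $v_j>2^j$ contribute a finite amount. The sum therefore still diverges over the indices with $2\le v_j\le2^j$.

For each such $j$, the cycles numbered $2^j+1,\dots,2^{j+1}$ contain at least $2^{j-1}/v_j$ disjoint groups of $\lfloor v_j\rfloor$ cycles. By (i), each group contains a $v_j$-run with probability at least $c_0v_j\Theta(v_j)$. All these events are independent, and their probabilities have infinite sum. By the second Borel–Cantelli lemma, infinitely many occur.

By the strong law, $N_{2^{j+1}}\le R2^{j+1}$ for all large $j$. The corresponding runs then satisfy $\eta_{b-1}\ge\eta_{R2^{j+1}}$, and so $D\ge c_0v_j\ge c_0\varepsilon/\eta_{b-1}$. ∎
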